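# A joint extremum principle for bang-bang controls of Goursat-Volterra systems.

Claude

*Autonomous unpublished manuscript*

Abstract. We study local optimality, in $L^1$, of bang-bang controls for Goursat-Volterra systems. There is one scalar distributed control, which enters affinely, and the switching curves are nondegenerate and nowhere tangent to a characteristic. We prove a new necessary condition, a joint extremum principle for simultaneous needle variations at points that are linked by characteristics. A smooth example shows that it does not follow from the strict extremum principle along characteristics together with coercivity of the second variation. If the broken characteristics are almost never closed and branch subexponentially, we prove that no further condition is missing: the exact growth constant of the cost is the least of three constants, one for each of these conditions.

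## 1. Introduction.

Goursat-Volterra systems are integral equations in two variables that contain a double integral and two single integrals, taken along the characteristics. They include the hyperbolic systems of Goursat-Darboux type. Their optimal control was introduced by Belbas [B], who proved an extremum principle for a distributed control that is absent from the single integrals. He pointed to the different scaling of single and double integrals as the obstacle to a principle for simultaneous needle variations. He also singled out controls that jump across finitely many curves as the class of practical interest.

We ask which conditions decide the local optimality of such a control when it enters all three integrals. The following table compares the answer with the known ones.

| **Systems** | **Conditions that decide local optimality of a regular bang-bang control** |
|---|---|
| Ordinary differential equations [ASZ, OM]. | Pontryagin's principle; second variation of the switching times. |
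| Semilinear elliptic equations [CWW, CW]. | Pontryagin's principle; second variation of the switching surface. |
| Goursat-Volterra systems (Theorem 5.1, under its geometric hypotheses). | Extremum principle along characteristics; *joint extremum principle*; second variation of the switching curves. |

**Table 1.1.**

The new condition arises because, on a switching curve, the two scalings agree. A needle of diameter $\delta$ placed there contributes a term of order $\delta^3$ through the Hamiltonian, and terms of the same order through the single integrals. Needles on a common characteristic therefore interact at leading order. The resulting inequality involves the shapes of the needles, and in general it cannot be linearized (Theorem 8.1). Under a sign condition it reduces to an eigenvalue problem along broken characteristics. In one example, the threshold of optimality is determined by the edge of the spectrum of the almost Mathieu operator (Theorem 8.2).

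Pontryagin's principle for Goursat-Darboux systems is treated in [PS, SU]. Stronger necessary conditions, which are themselves control problems along characteristics, are due to Srochko [S]; see also [AP]. The first of our three conditions is of that kind. Packets of needle variations are a classical tool for singular controls [GK]. For bang-bang controls in several variables, the closest result known to us is the no-gap theorem of Christof and Wachsmuth [CW, Theorem 6.12]. It requires the Hessian of the cost to be weak-* continuous on measures. Here the Hessian is in general not even bounded on measures, and Theorem 8.1 shows that the corresponding conclusion is false.

We borrow three ideas from elsewhere. The joint principle plays the part that Morrey's quasiconvexity plays for multiple integrals, and the plan of splitting a variation into parts governed by separate necessary conditions follows [GM]. Broken characteristics go back at least to John [J]. Lemma 7.1 is a version of the known hyperfiniteness of graphs of subexponential growth; see [KM] for that subject.

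As in section 8 of [B], only the distributed control is varied. We do not treat switching curves that are tangent to a characteristic. When hypotheses (B1), (B2) of section 5 fail, we prove only the necessity of the three conditions.

## 2. The optimal control problem and the Hamiltonian equations.

Let $G=[0,A]\times[0,B]$, with points $x=(s,t)$. The *characteristics* are the *rows* $t=\mathrm{const}$ and the *columns* $s=\mathrm{const}$. A control is a Borel function $v:G\to[0,1]$. The state, with values in $\mathbb R^n$, and the cost are given by

$$\begin{aligned}y(s,t)={}&f_0(s,t)+\int_0^s f_1(s,t,\sigma,y(\sigma,t),v(\sigma,t))\,d\sigma+\int_0^t f_2(s,t,\tau,y(s,\tau),v(s,\tau))\,d\tau\\&+\int_0^s\!\!\int_0^t f_{12}(s,t,\sigma,\tau,y(\sigma,\tau),v(\sigma,\tau))\,d\tau\, d\sigma,\\ J(v)={}&\int_G F(x,y(x),v(x))\,dx.\end{aligned}\qquad\text{--- (2.1)}$$

We assume that $f_1,f_2,f_{12},F$ are affine in $v$, that all data are continuous together with their first two derivatives in $y$, and that the derivatives $\partial_yf_\alpha$ are bounded. The states then exist and are uniformly bounded, by Picard iteration and Lemma 3.1 below. A Goursat-Darboux equation $z_{st}=f(s,t,z,z_s,z_t,v)$ takes this form with $y=(z,z_s,z_t)$.

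Fix a reference control $u$, with state $y$. The Hamiltonian is

$$\begin{aligned}H(x,\eta,v)={}&F(x,\eta,v)+\int_s^A\psi(\sigma,t)f_1(\sigma,t,s,\eta,v)\,d\sigma+\int_t^B\psi(s,\tau)f_2(s,\tau,t,\eta,v)\,d\tau\\&+\int_s^A\!\!\int_t^B\psi(\sigma,\tau)f_{12}(\sigma,\tau,s,t,\eta,v)\,d\tau\, d\sigma,\end{aligned}$$

where the co-state $\psi$ solves the linear equation $\psi=H_y$. Derivatives of $H$ are evaluated at $(x,y(x),u(x))$. The *switching function* is $\varphi=H_v$.

A *variation* is a function $w$ such that $u+w$ is a control. We write $\Delta y$ for the resulting increment of the state, and set

$$\Delta J(w)=J(u+w)-J(u),\qquad N(w)=\int_G\varphi w\,dx,$$
$$\mathcal E(x,z,\omega)=H(x,y+z,u+\omega)-H(x,y,u)-\psi z .$$

Multiplying the equation for $\Delta y$ by $\psi$ and changing the order of integration gives

$$\Delta J(w)=\int_G\mathcal E(x,\Delta y(x),w(x))\,dx.\qquad\text{--- (2.2)}$$

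We assume throughout that $u$ is a *regular bang-bang extremal*. This means that $u=\mathbf 1_{\{\varphi<0\}}$, and that $\Gamma=\{\varphi=0\}$ has positive length and satisfies the following conditions.

(R1). $\varphi$ is Lipschitz. Every point of $\Gamma$ has a rectangular neighborhood in $G$ on which each of $\varphi_s,\varphi_t$ has, almost everywhere, a constant sign and a modulus bounded away from zero.

(R2). Almost every point of $\Gamma$, with respect to length, is *smooth*. A point $p\in\Gamma\cap\operatorname{int}G$ is called smooth if, with $\ell_p(\sigma,\tau)=\varphi_s(p)\sigma+\varphi_t(p)\tau$, the Lipschitz constant of $\varphi-\ell_p(\cdot-p)$ on the disk of radius $\delta$ about $p$ tends to $0$ with $\delta$.

Corners are allowed because an endpoint of a switching curve can cause a kink of $\varphi$ along the characteristics through it. By (R1), $\Gamma$ is a finite union of monotone bi-Lipschitz arcs, possibly degenerate. It meets each characteristic in a bounded number of points. We equip it with the measure

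$$dm=\frac{dt}{|\varphi_s|}=\frac{ds}{|\varphi_t|}.$$

Up to null sets, the variations are exactly the functions with $|w|\le1$ and $\varphi w\ge0$.

Let $P_1$ and $P_2$ be the operators of averaging over rows and over columns. They are commuting orthogonal projections in $L^2(G)$. We set

$$P_{12}=P_1P_2,\qquad P=P_1+P_2+P_{12},\qquad [w]^2=\langle|w|,P|w|\rangle=\sum_\alpha\|P_\alpha|w|\|_2^2 .$$

The letter $C$ denotes constants that depend on the data and on $u$.

<u>Lemma 2.1.</u> Let $h\in C^1(G)$ and $\varphi_\lambda=\varphi-\lambda h$. For sufficiently small $\lambda\ge0$ and all $|w|\le1$,

$$[w]^2\le C\int_G|\varphi_\lambda w|\,dx,\qquad\text{--- (2.3)}$$

with $C$ independent of $h$ and $\lambda$.

<u>Proof:</u> For small $\lambda$, (R1) shows that $\{|\varphi_\lambda|\le\eta\}$ meets each characteristic $c$ in length at most $C\eta$, for all $\eta>0$. Thus $\int_c|w|\le C\eta+\eta^{-1}\int_c|\varphi_\lambda w|$. Optimizing in $\eta$ gives $(\int_c|w|)^2\le C\int_c|\varphi_\lambda w|$. We integrate this over the rows and over the columns. ///

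In particular, $\|w\|_1^2\le C[w]^2\le CN(w)$ for every variation.

## 3. Linear equations and the kernels of the second variation.

Let $I_1,I_2$ denote the integrations $\int_0^s d\sigma$, $\int_0^t d\tau$, and let $I=I_1+I_2+I_1I_2$. The following estimate is essentially contained in sections 5 and 8 of [B].

<u>Lemma 3.1.</u> For each constant $C_0$, the three kernels of $\sum_{k\ge1}(C_0I)^k$ are uniformly convergent series. If $z,a$ are bounded and nonnegative, and $z\le a+C_0Iz$, then $z\le a+CPa$. The same holds for the adjoint of $I$.

<u>Proof:</u> The operator $I^k$ is a sum of $3^k$ products $I_1^iI_2^j$ with $i,j\le k\le i+j$. The kernel of each product is at most $\max(A,B,1)^{2k}/(\lceil k/2\rceil-1)!$. This proves convergence, and the inequality follows by iteration. ///

The linearized state equation is $z=Kz+Dw$, where $K$ and $D$ have the Volterra kernels $\partial_yf_\alpha$ and $\partial_vf_\alpha$. We put $Z=(1-K)^{-1}D$ and

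$$Q(w)=\int_G\Big(wH_{vy}Zw+\tfrac12H_{yy}(Zw,Zw)\Big)dx .$$

<u>Lemma 3.2.</u> We have $Q=Q_0+Q_{12}$, where

$$\begin{aligned}Q_0(w)={}&\tfrac12\int_0^B\!\!\iint b_1((s,t),(\sigma,t))\,w(s,t)w(\sigma,t)\,ds\,d\sigma\,dt\\&+\tfrac12\int_0^A\!\!\iint b_2((s,t),(s,\tau))\,w(s,t)w(s,\tau)\,dt\,d\tau\,ds,\\ Q_{12}(w)={}&\tfrac12\int_G\int_G b_{12}(x,\xi)w(x)w(\xi)\,dx\,d\xi .\end{aligned}$$

The kernels are bounded and symmetric. The kernels $b_1,b_2$ are continuous, and $b_{12}$ is continuous at $m\otimes m$-almost every point of $\Gamma\times\Gamma$.

<u>Proof:</u> Consider operators that are sums of an integral over the row, an integral over the column, and an integral over $G$, with bounded kernels $k_1,k_2,k_{12}$. Write $x=(s,t)$ and $\xi=(\sigma,\tau)$. Call such an operator *tame* if:

- $k_1$ extends continuously to each of $\{\sigma\le s\}$ and $\{\sigma\ge s\}$, and similarly for $k_2$;
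- $k_{12}$ is continuous at $(x,\xi)$ whenever $s\ne\sigma$, $t\ne\tau$, and the corners $(s,\tau),(\sigma,t)$ are not in $\Gamma$.

Adjoints of tame operators are tame. Let $a$ be bounded and continuous off $\Gamma$. Since $\Gamma$ meets each characteristic in a finite set, dominated convergence shows that a tame operator maps $a$ to a continuous function.

If $T,T'$ are tame, then so is $TaT'$. Indeed, a row kernel composed with a column kernel is the product of these kernels with the value of $a$ at one of the two corners. Every other composition is an integral over an intermediate point, and dominated convergence applies to it.

Since $u$ is continuous off $\Gamma$, Picard iteration shows that $y$ is continuous and that $\psi$ is continuous off $\Gamma$. Hence $H_{vy}$ is continuous, and $H_{yy}$ is continuous off $\Gamma$. The operator $D$ is tame, and $K=K^0+K^1u$ with $K^0,K^1$ tame. By Lemma 3.1, $Z=\sum_{k\ge 0} K^kD$ is tame.

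Thus $2Q$ is the quadratic form of the symmetric tame operator $H_{vy}Z+(H_{vy}Z)^*+Z^*H_{yy}Z$. Symmetry makes its row and column kernels continuous across the diagonal. Finally, for fixed $x\in\Gamma$, the exceptional points $\xi$ for $b_{12}$ lie on finitely many characteristics. ///

We denote the symmetric bilinear form of $Q_0$ by $Q_0(w,w')$. It satisfies $|Q_0(w,w')|\le C[w][w']$.

## 4. Finite variations of the cost functional.

Let $c$ be the row with ordinate $t$, and let $\omega$ be a variation of $u$ on $c$. We solve the ordinary Volterra equation

$$z(s)=\int_0^s\big\{f_1(s,t,\sigma,y(\sigma,t)+z(\sigma),u(\sigma,t)+\omega(\sigma))-f_1(s,t,\sigma,y(\sigma,t),u(\sigma,t))\big\}\,d\sigma ,$$

and we set

$$L_c(\omega)=\int_c\mathcal E(x,z,\omega),\qquad N_c(\omega)=\int_c\varphi\omega .$$

For a column we use $f_2$ in the same way. By Gronwall's inequality, $L_c$ is continuous in $L^1(c)$.

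<u>Lemma 4.1.</u> The following estimates hold for variations $w,w'$.

(a). $\big|\Delta J(w)-\int_0^BL_c(w|_c)\,dt\big|\le C\|P_2|w|\|_2^2$, where the integral is over the rows. The symmetric estimate holds for the columns.

(b). If $ww'=0$, then $|\Delta J(w+w')-\Delta J(w)-\Delta J(w')|\le C\langle|w|,P|w'|\rangle$.

(c). As $\theta:=\sup P|w|\to0$, we have $\Delta J(w)=N(w)+Q(w)+o([w]^2)$, uniformly in $w$.

<u>Proof:</u> Lemma 3.1 gives $|\Delta y|\le CP|w|$. Since $\psi=H_y$, we have, uniformly for bounded $z$,

$$\begin{gathered}|\mathcal E_z|\le C(|z|+|\omega|),\\ \mathcal E=\varphi\omega+\omega H_{vy}z+\tfrac12H_{yy}(z,z)+O(|\omega||z|^2)+o(|z|^2).\end{gathered}\qquad\text{--- (4.1)}$$

(a). Let $z(s,t)$ be the solution of the row equations with $\omega=w|_c$, so that $|z|\le CP_1|w|$. Put $q=(P_2+P_{12})|w|$, which depends only on $s$. Subtracting the two equations gives $|\Delta y-z|\le CI_1|\Delta y-z|+Cq$. Hence $|\Delta y-z|\le Cq$. By (2.2) and (4.1), the error in (a) is at most

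$$C\int_G(|w|+P|w|)\,q\le C\|q\|_2^2\le C\|P_2|w|\|_2^2 .$$

(b). Let $y_v,\psi_v,\varphi_v$ be the state, co-state and switching function of an arbitrary control $v$. Formulas (2.2) and (4.1) apply with $v$ as the reference control. They show that the derivative of $J$ at $v$ in an admissible direction $w$ is $\int\varphi_vw$. Lemma 3.1 gives, successively,

$$|y_{v+w'}-y_v|\le CP|w'|,\qquad|\psi_{v+w'}-\psi_v|\le C(|w'|+P|w'|),\qquad|\varphi_{v+w'}-\varphi_v|\le CP|w'| .$$

In the last step we use that $H_v$ does not depend explicitly on the control, and contains $\psi$ only under integrals. The expression in (b) equals $\int_0^1\int_G(\varphi_{u+\lambda w+w'}-\varphi_{u+\lambda w})w\,dx\,d\lambda$, so the estimate follows.

(c). Taylor's formula and Lemma 3.1 give

$$|\Delta y-Zw|\le CP(|\Delta y|^2+|\Delta y||w|)\le C\theta P|w| .$$

We insert this and (4.1) into (2.2). ///

The next consequence explains why no condition of first order can supplement the conditions $L_c\ge0$.

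<u>Corollary 4.2.</u> If $L_c\ge0$ for almost every characteristic, then $\Delta J(w)\ge-C\|w\|_1^{3/2}$ for all variations.

<u>Proof:</u> Put $\varepsilon=\|w\|_1$. Let $w^1$ be the part of $w$ on the rows where $P_1|w|>\sqrt\varepsilon$, and let $w^2=w-w^1$. Then $P_2|w^1|$ and $P_1|w^2|$ are at most $C\sqrt\varepsilon$. We apply Lemma 4.1(a) to $w^1$ along rows and to $w^2$ along columns, and then Lemma 4.1(b). Every error is $O(\varepsilon^{3/2})$. ///

We now consider displacements of the switching curves. For $h\in L^2(m)$ we set $\|h\|^2=\frac12\int h^2dm$ and

$$\Omega_0(h)=\frac12\int_0^B\sum_{p,q}\frac{b_1(p,q)h(p)h(q)}{|\varphi_s(p)\varphi_s(q)|}\,dt+\frac12\int_0^A\sum_{p,q}\frac{b_2(p,q)h(p)h(q)}{|\varphi_t(p)\varphi_t(q)|}\,ds .$$

The sums are over the points of $\Gamma$ on the row $t$ and on the column $s$, respectively. We also set

$$\Omega_{12}(h)=\frac12\iint b_{12}(p,q)h(p)h(q)\,dm(p)\,dm(q),\qquad\Omega(h)=\|h\|^2+\Omega_0(h)+\Omega_{12}(h).$$

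These quadratic forms are bounded on $L^2(m)$.

Fix a sequence $\lambda_n\to0^+$. We call $(w_n)$ *concentrated* if $|w_n|\le1$, $[w_n]=O(\lambda_n)$, and the supports of $w_n$ shrink to $\Gamma$. The symbol $\rightharpoonup$ denotes weak-* convergence of measures on $G$.

<u>Lemma 4.3.</u> (a). A concentrated sequence has a subsequence along which $w_n/\lambda_n\rightharpoonup gm$, with $g\in L^2(m)$. Along it, $Q_{12}(w_n)/\lambda_n^2\to\Omega_{12}(g)$.

(b). For $h\in C^1(G)$, the variations $d_n=\mathbf 1_{\{\varphi<\lambda_nh\}}-u$ are concentrated. Moreover, $d_n/\lambda_n\rightharpoonup hm$ and $\varphi d_n/\lambda_n^2\rightharpoonup\frac12h^2m$.

(c). If $(w_n)$ is concentrated and $w_n/\lambda_n\rightharpoonup gm$, then $Q_0(d_n,w_n)/\lambda_n^2\to\Omega_0(h,g)$.

<u>Proof:</u> (a). The $t$-marginals of $|w_n|/\lambda_n$ are bounded in $L^2$. Any weak-* limit of these measures is supported on $\Gamma$, a finite union of graphs over $t$. It therefore has an $L^2$ density with respect to $m$, and the same is true of any limit of $w_n/\lambda_n$. The product measures also converge, and $b_{12}$ is continuous almost everywhere for the limits of their total variations. This gives the second assertion.

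(b). By (R1), $P|d_n|=O(\lambda_n)$. On almost every row, all points of $\Gamma$ are smooth. On such a row, the switching point $p$ is displaced by $\lambda_nh(p)/|\varphi_s(p)|+o(\lambda_n)$, in the direction of increasing $\varphi$. Thus, for continuous $\zeta$,

$$\frac1{\lambda_n}\int\zeta d_n\,ds\to\sum_p\frac{\zeta(p)h(p)}{|\varphi_s(p)|},\qquad\frac1{\lambda_n^2}\int\zeta\varphi d_n\,ds\to\sum_p\frac{\zeta(p)h(p)^2}{2|\varphi_s(p)|}.\qquad\text{--- (4.2)}$$

The convergence is bounded in $t$, so we may integrate.

(c). Put $k_n(s,t)=\lambda_n^{-1}\int b_1((s,t),(\sigma,t))d_n(\sigma,t)\,d\sigma$. By (4.2) and equicontinuity in $s$, these functions converge in $Y=L^2(0,B;C[0,A])$. The functionals $k\mapsto\int kw_n/\lambda_n$ are uniformly bounded on $Y$. On the dense subspace $C(G)$ they converge to $k\mapsto\int kg\,dm$, which is also bounded on $Y$. This gives the limit of the row term. The column term is treated in the same way. ///

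Together with Lemma 4.1(c), this yields $\Delta J(d_n)/\lambda_n^2\to\Omega(h)$ and $N(d_n)/\lambda_n^2\to\|h\|^2$. Thus $\Omega$ is the second variation with respect to displacements of the switching curves.

## 5. Extremal principles.

The quantity to be determined is the growth constant

$$\kappa_*=\liminf_{0<\|w\|_1\to0}\frac{\Delta J(w)}{N(w)} .$$

If $\kappa_*<0$, then $u$ is not a local minimizer in $L^1$. If $\kappa_*>0$, it is a strict local minimizer, and $\Delta J(w)\ge\|w\|_1^2/C$ near $0$.

We define three constants.

(i). $\kappa_{\rm line}$ is the supremum of the numbers $\kappa$ such that $L_c\ge\kappa N_c$ for almost every row and almost every column. The inequality $\kappa_{\rm line}\ge0$ says that $u$ solves an ordinary Volterra control problem on almost every characteristic.

(ii). A *packet* is a nonempty finite set $\Pi\subset\Gamma$. We put

$$\kappa(\Pi)=\lim_{\delta\to0}\ \inf\Big\{\frac{\Delta J(w)}{N(w)}:\ w\ne0\text{ is a variation supported within distance }\delta\text{ of }\Pi\Big\},$$

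and $\kappa_{\rm joint}=\inf_\Pi\kappa(\Pi)$.

(iii). $\kappa_{\rm shift}=\inf\{\Omega(h):\ h\in L^2(m),\ \|h\|=1\}$.

Consider the graph whose vertices are the characteristics, and in which each $p\in\Gamma$ is an edge joining its row to its column. A self-avoiding path in this graph is a *broken characteristic*, and a cycle is a *closed* broken characteristic. Components of subsets of $\Gamma$ will always refer to this graph. For sufficiency we need two hypotheses.

(B1). The points of $\Gamma$ that lie on closed broken characteristics form an $m$-null set.

(B2). For each $p\in\Gamma$, the number $n_k(p)$ of broken characteristics with $k$ edges and first edge $p$ satisfies $\limsup_k n_k(p)^{1/k}\le1$.

Hypothesis (B2) holds, for example, if all components are finite, or if every characteristic meets $\Gamma$ at most twice.

<u>Theorem 5.1.</u> For every regular bang-bang extremal,

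$$\kappa_*\le\min\{\kappa_{\rm line},\kappa_{\rm joint},\kappa_{\rm shift}\}.\qquad\text{--- (5.1)}$$

If (B1) and (B2) hold, then (5.1) is an equality.

Thus all three constants are nonnegative at a local minimizer. Under (B1) and (B2), their positivity is necessary and sufficient for an estimate $\Delta J\ge\kappa N$ near $0$ with some $\kappa>0$.

At smooth points, $\kappa(\Pi)$ can be expressed through finitely many values of $\nabla\varphi$, $b_1$ and $b_2$. A *shape* at $p$ is a Borel function $e_p$ on $\mathbb R^2$, of bounded support, with $|e_p|\le1$ and $\ell_pe_p\ge0$. Its marginals are

$$r_p^1(\tau)=\int e_p\,d\sigma,\qquad r^2_p(\sigma)=\int e_p\,d\tau .$$

For a family $e=(e_p)_{p\in\Pi}$ of shapes we set

$$N_\Pi(e)=\sum_p\iint\ell_pe_p,\qquad Q_\Pi(e)=\frac12\sum_{\substack{p,q\text{ on}\\\text{one row}}}b_1(p,q)\int r^1_pr^1_q+\frac12\sum_{\substack{p,q\text{ on}\\\text{one column}}}b_2(p,q)\int r^2_pr^2_q .$$

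The sums are over ordered pairs and include $p=q$. Let $\kappa^\circ(\Pi)=1+\inf_{e\neq0}Q_\Pi(e)/N_\Pi(e)$.

Let $\mathcal M(\Pi)$ be the symmetric matrix, indexed by $\Pi$, with entries

$$\mathcal M_{pq}=\delta_{pq}+\frac{b_1(p,q)}{|\varphi_s(p)\varphi_s(q)|^{1/2}}+\frac{b_2(p,q)}{|\varphi_t(p)\varphi_t(q)|^{1/2}} .$$

Here the second term is present when $p,q$ share a row, and the third when they share a column. Let $\nu(\Pi)$ be the least eigenvalue of $\mathcal M(\Pi)$.

<u>Theorem 5.2 (the joint extremum principle).</u> Let $\Pi$ be a packet of smooth points.

(a). We have $\kappa(\Pi)\le\kappa^\circ(\Pi)$. In particular, a local minimizer satisfies

$$N_\Pi(e)+Q_\Pi(e)\ge0\quad\text{for every family of shapes }e.\qquad\text{--- (5.2)}$$

(b). If $\Pi$ contains no closed broken characteristic, then $\kappa(\Pi)=\kappa^\circ(\Pi)\le\nu(\Pi)$.

(c). If, in addition, $b_1(p,p)\le0$ and $b_2(p,p)\le0$ for all $p\in\Pi$, then $\kappa(\Pi)=\nu(\Pi)$.

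## 6. Proof of the joint extremum principle.

Let $\Pi$ be any packet, and let $w$ be a variation supported within distance $\delta$ of it. Then $P|w|=O(\delta)$ and $\|w\|_1^2=O(\delta)[w]^2$. Lemmas 2.1 and 4.1(c) therefore give

$$\Delta J(w)=N(w)+Q_0(w)+o(N(w))\quad\text{as }\delta\to0.\qquad\text{--- (6.1)}$$

On each horizontal line, a shape has one sign on each side of the zero of $\ell_p$. For a given mass, $\int\ell_pe_p\,d\sigma$ is least when that mass is adjacent to the zero. The same holds on vertical lines. Hence

$$\iint\ell_pe_p\ge\tfrac12|\varphi_s(p)|\int(r_p^1)^2,\qquad\iint\ell_pe_p\ge\tfrac12|\varphi_t(p)|\int(r^2_p)^2 .\qquad\text{--- (6.2)}$$

In particular, $\kappa^\circ(\Pi)$ is finite.

The following lemma is needed both here and in section 7. Its point is that the neighborhood does not depend on $h$.

<u>Lemma 6.1.</u> Let $\Pi$ consist of smooth points and contain no closed broken characteristic, and let $\kappa<\kappa^\circ(\Pi)$. Then $\Pi$ has a neighborhood $U$ with the following property. For each $h\in C^1(G)$ and all sufficiently small $\lambda$, the function $\varphi_\lambda=\varphi-\lambda h$ satisfies

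$$(1-\kappa)\int\varphi_\lambda w+Q_0(w)\ge0\qquad\text{--- (6.3)}$$

for every $w$ that vanishes off $U$ and has $|w|\le1$, $\varphi_\lambda w\ge0$.

<u>Proof:</u> Let $\eta>0$ be small. The constants in this proof may depend on $\Pi$. We take $U$ to be the union of equal small squares $U_p$ centered at the points of $\Pi$, with these properties:

- two squares meet a common characteristic only if their centers lie on a common characteristic of the same direction;
- $b_1,b_2$ oscillate by at most $\eta$ on the relevant pairs of squares;
- $\varphi-\ell_p(\cdot-p)$ has Lipschitz constant at most $\eta/2$ on $U_p$.

For small $\lambda$, the function $\varphi_\lambda-\ell_p(\cdot-p)$ is $\eta$-Lipschitz on $U_p$. We extend it to the plane with the same constant, and obtain an extension $\varphi^p$ of $\varphi_\lambda|_{U_p}$. The zero set of $\varphi^p$ is the graph of a bi-Lipschitz bijection $\gamma_p$ of $\mathbb R$, with $\gamma_p'=-\varphi_s(p)/\varphi_t(p)+O(\eta)$.

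To every characteristic $c$ that meets $\Pi$ we assign a bijection $X_c$ of $\mathbb R$. For each $p\in\Pi$, with column $c$ and row $c'$, we require

$$\ell_p\big(X_c(s),X_{c'}(\gamma_p(s))\big)=0\quad\text{for all }s.$$

Each component of $\Pi$ is a tree. We may therefore take $X_c$ to be the identity at one vertex and solve successively along the edges. The resulting maps are bi-Lipschitz, with $X_c'=1+O(\eta)$.

The functions $\ell_p(X_c(s),X_{c'}(t))$ and $\varphi^p(s,t)$ vanish on the same graph. Both have $t$-derivative $\varphi_t(p)(1+O(\eta))$. Their ratio is therefore $1+O(\eta)$.

Consequently, the formula $e_p(X_c(s),X_{c'}(t))=(w\mathbf 1_{U_p})(s,t)$ defines a family of shapes. Points on a common characteristic use the same map $X_c$, so changing variables gives

$$N_\Pi(e)=(1+O(\eta))\int\varphi_\lambda w,\qquad Q_\Pi(e)=Q_0(w)+O(\eta)[w]^2 .$$

By definition, $(1-\kappa^\circ)N_\Pi+Q_\Pi\ge0$. In view of (2.3), the left side of (6.3) is at least $(\kappa^\circ-\kappa-O(\eta))\int\varphi_\lambda w$. This is nonnegative for small $\eta$. ///

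<u>Proof of Theorem 5.2:</u> (a). Given $e$, put $w_\delta(p+\delta\xi)=e_p(\xi)$ where $\varphi(p+\delta\xi)\ell_p(\xi)>0$, and $w_\delta=0$ elsewhere. For small $\delta$ this is a variation. By dominated convergence,

$$N(w_\delta)/\delta^3\to N_\Pi(e),\qquad Q_0(w_\delta)/\delta^3\to Q_\Pi(e).$$

Now (6.1) proves (a).

(b). Lemma 6.1 with $h=0$, together with (6.1), gives $\kappa(\Pi)\ge\kappa^\circ(\Pi)$.

Since $\Pi$ is a forest, we can assign numbers $a_c\ne0$ to the characteristics so that $a_c\varphi_t(p)=-a_{c'}\varphi_s(p)$ whenever $p\in\Pi$ has column $c$ and row $c'$. Then $a_c\sigma=a_{c'}\tau$ on the line $\ell_p=0$. Choose $\chi\in C_c^1(\mathbb R)$ with $\int\chi^2=1$, and a vector $(\xi_p)$. Put

$$k_p=\xi_p|a_{c'}\varphi_s(p)|^{1/2}=\xi_p|a_c\varphi_t(p)|^{1/2},\qquad e_p=\mathbf 1_{\{\ell_p<\lambda k_p\chi(a_{c'}\tau)\}}-\mathbf 1_{\{\ell_p<0\}} .$$

Then $r^1_p/\lambda=k_p\chi(a_{c'}\tau)/|\varphi_s(p)|$. As $\lambda\to0$, we have $r_p^2/\lambda\to k_p\chi(a_c\sigma)/|\varphi_t(p)|$ in $L^2$. Therefore

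$$N_\Pi(e)/\lambda^2=\tfrac12|\xi|^2,\qquad(N_\Pi(e)+Q_\Pi(e))/\lambda^2\to\tfrac12\,\xi\cdot\mathcal M\xi .$$

This proves $\kappa^\circ\le\nu$.

(c). A positive semidefinite matrix whose sparsity pattern is a chordal graph is a sum of positive semidefinite matrices supported on cliques [AHMR]. The pattern of $\mathcal M$ is contained in the line graph of a forest. That graph is chordal, and each of its cliques lies on one characteristic. Thus

$$\mathcal M-\nu\,\mathrm{Id}=\sum_cS^c,$$

where $S^c\ge0$ is supported on $\Pi\cap c$.

Let $b^c$ be the contribution of the characteristic $c$ to $\mathcal M-\mathrm{Id}$. Comparing entries gives $S^c=b^c+\operatorname{diag}(d_p^c)$, and the two numbers $d^c_p$ attached to a point $p$ have sum $1-\nu$. They are nonnegative, because $S^c_{pp}\ge0\ge b^c_{pp}$.

Let $\rho^c$ be the vector with components $|\varphi_s(p)|^{1/2}r_p^1$ if $c$ is a row, and $|\varphi_t(p)|^{1/2}r^2_p$ if $c$ is a column. Multiplying the inequalities (6.2) by the numbers $d^c_p$ and adding, we obtain

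$$(1-\nu)N_\Pi(e)+Q_\Pi(e)\ge\tfrac12\sum_c\int\rho^c\cdot S^c\rho^c\ge0 .$$

Hence $\kappa^\circ\ge\nu$. ///

## 7. Proof of the formula for the growth constant.

The proof of Theorem 5.1 has four parts:

Part I: necessity;
Part II: reduction to variations near the switching curves;
Part III: decomposition of the switching curves into packets;
Part IV: separation of the displacement from the oscillations.

Part I.

The inequality $\kappa_*\le\kappa_{\rm joint}$ follows from the definitions. The inequality $\kappa_*\le\kappa_{\rm shift}$ follows from the observation after Lemma 4.3 and the density of $C^1(G)$ in $L^2(m)$.

Let $\kappa<\kappa_*$, and let $v:[0,A]\to[0,1]$ be Borel. For a short interval $T$, consider the variation $w=(v(s)-u(s,t))\mathbf 1_T(t)$. Lemma 4.1(a) gives

$$\int_T(L_c-\kappa N_c)(v-u|_c)\,dt\ge-C|T|^2 .$$

By Lebesgue differentiation, the integrand is nonnegative for almost every row. We let $v$ run through a countable $L^1$-dense set and use the continuity of $L_c$. The same argument applies to columns. Thus $\kappa_{\rm line}\ge\kappa$, and (5.1) is proved.

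Part II.

From now on we assume (B1) and (B2), and fix $\kappa<\min\{\kappa_{\rm line},\kappa_{\rm joint},\kappa_{\rm shift}\}$. Let $w$ be a nonzero variation and put $\lambda^2=N(w)$. Then $\lambda\to0$ as $\|w\|_1\to0$, and $[w]\le C\lambda$.

Call a row *heavy* if $P_1|w|>\lambda^{1/3}$ on it, and define heavy columns by means of $P_2$. By Chebyshev's inequality, the heavy rows and the heavy columns have measure $O(\lambda^{4/3})$. We split $w$ into four parts with disjoint supports:

- $w^1$ is the part on heavy rows;
- $w^2$ is the remaining part on heavy columns;
- $w^3$ is the remaining part on $\{|\varphi|>\lambda^{1/6}\}$;
- $w^0$ is the rest.

Then $P_2|w^1|$ and $P_1|w^2|$ are $O(\lambda^{4/3})$. All the functions $P_\alpha|w^0|$ and $P_\alpha|w^3|$ are at most $\lambda^{1/3}$. Since $\|w^3\|_1\le\lambda^{11/6}$, we also have $[w^3]^2\le3\lambda^{13/6}$.

We claim that, for $j\ne k$,

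$$\langle|w^j|,P|w^k|\rangle=\sum_\alpha\langle P_\alpha|w^j|,P_\alpha|w^k|\rangle=o(\lambda^2).$$

Every factor is $O(\lambda)$ in $L^2$. For $\alpha=1$, the parts $w^0,w^1$ occupy different rows, and every other pair contains a factor that is $o(\lambda)$. For $\alpha=2$, the same reasoning applies with $w^0,w^2$. For $\alpha=12$, the factors coming from $w^1,w^2,w^3$ are all $o(\lambda)$. This proves the claim.

We now use Lemma 4.1(b) to separate the four parts. We apply Lemma 4.1(a) along rows to $w^1,w^3$, and along columns to $w^2$. We apply Lemma 4.1(c) to $w^0$. Since $\kappa<\kappa_{\rm line}$, the result is

$$\Delta J(w)-\kappa N(w)\ge(1-\kappa)N(w^0)+Q(w^0)-o(\lambda^2).$$

It remains to prove that every concentrated sequence of variations with $N(w_n)\le\lambda_n^2$ satisfies

$$\liminf_n\lambda_n^{-2}\big\{(1-\kappa)N(w_n)+Q(w_n)\big\}\ge0 .\qquad\text{--- (7.1)}$$

Part III.

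The arcs of $\Gamma$ are matched along characteristics by finitely many bi-Lipschitz partial maps. It follows that the operations on components used below preserve Borel sets. It also follows that the union of the components meeting an $m$-null set is $m$-null.

<u>Lemma 7.1.</u> Let $\mu$ be a finite Borel measure on $\Gamma$, and let $\varepsilon>0$. There is a Borel set $E\subset\Gamma$, all of whose components are finite, such that $\mu(\Gamma\setminus E)<\varepsilon$.

<u>Proof:</u> Partition $G$ into dyadic cells of generation $j$. Delete each cell independently with probability $q\in(0,1)$.

Suppose that $p$ survives and belongs to an infinite surviving component. Since the graph is locally finite, $p$ is then the first edge of surviving broken characteristics of every length. For fixed $p,k$ and large $j$, the $k$ edges of each of the $n_k(p)$ candidates lie in distinct cells. The event in question therefore has probability at most $n_k(p)(1-q)^k$. By (B2), its probability tends to $0$ as $j\to\infty$.

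By dominated convergence, the expected measure of the points that are deleted or lie in infinite surviving components tends to $q\mu(\Gamma)$. We take $q$ small, then $j$ large, and choose a suitable outcome. ///

<u>Lemma 7.2.</u> Let $\Gamma'\subset\Gamma$ be Borel, with $\mu(\Gamma\setminus\Gamma')<\varepsilon$. Let $\mathcal U$ be a family of relatively open subsets of $G$ that is closed under passage to open subsets. Suppose that every connected packet in $\Gamma'$ lies in a member of $\mathcal U$. Then there are finitely many $W_j\in\mathcal U$, no two of which meet a common characteristic, such that $\mu(\Gamma\setminus\bigcup W_j)<3\varepsilon$.

<u>Proof:</u> Enumerate as $U_1,U_2,\dots$ the members of $\mathcal U$ that are finite unions of rational rectangles, relatively open in $G$. Take $E$ from Lemma 7.1. Each component of $E\cap\Gamma'$ lies in some $U_j$. Let $E_j$ be the union of the components for which $j$ is the first such index. No characteristic meets two different sets $E_j$.

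Choose finitely many compact sets $K_j\subset E_j$ with $\mu(\Gamma\setminus\bigcup K_j)<3\varepsilon$. Their projections on each axis are disjoint compact sets. Sufficiently small neighborhoods $W_j\subset U_j$ of the $K_j$ have the required properties. ///

Part IV.

We prove (7.1). Pass to a subsequence that realizes the lower limit. By Lemma 4.3 we may assume that

$$w_n/\lambda_n\rightharpoonup gm,\qquad\varphi w_n/\lambda_n^2\rightharpoonup\mu ,$$

where $g\in L^2(m)$ and $\mu$ is a positive measure on $\Gamma$ of mass at most $1$. The measure $\mu$ may be singular. Constants may now depend on $g$ and $\kappa$, but not on $\varepsilon$.

Let $X$ be the union of the components of $\Gamma$ that contain a cycle or a point that is not smooth. By (R2) and (B1), $m(X)=0$. Given $\varepsilon\in(0,1)$, choose a compact set $X_0\subset X$ with $\mu(X\setminus X_0)<\varepsilon$. Since $X_0$ is compact and $m$-null, there is $h\in C^1(G)$ that vanishes near $X_0$ and satisfies $\|g-h\|<\varepsilon$. We set

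$$\varphi_n=\varphi-\lambda_nh,\qquad d_n=\mathbf 1_{\{\varphi_n<0\}}-u,\qquad\tilde w_n=w_n-d_n .$$

Since $\tilde w_n=(u+w_n)-\mathbf 1_{\{\varphi_n<0\}}$, we have $|\tilde w_n|\le1$ and $\varphi_n\tilde w_n\ge0$. The sequence $(\tilde w_n)$ is concentrated, and $\tilde w_n/\lambda_n\rightharpoonup(g-h)m$.

The identity

$$\varphi w_n=\varphi d_n+\varphi_n\tilde w_n+\lambda_nh\tilde w_n\qquad\text{--- (7.2)}$$

and Lemma 4.3(b) show that

$$\varphi_n\tilde w_n/\lambda_n^2\rightharpoonup\tilde\mu:=\mu-\big(\tfrac12h^2+h(g-h)\big)m .$$

Thus $\tilde\mu$ is a positive measure with $\tilde\mu(G)\le C$ and $\tilde\mu(X\setminus X_0)<\varepsilon$.

Write $\Phi_n(w)=(1-\kappa)\int\varphi_nw+Q_0(w)$. We integrate (7.2), and expand

$$Q_0(w_n)=Q_0(d_n)+2Q_0(d_n,\tilde w_n)+Q_0(\tilde w_n).$$

By Lemma 4.3 and the boundedness of $\Omega_0,\Omega_{12}$,

$$\frac{(1-\kappa)N(w_n)+Q(w_n)}{\lambda_n^2}=\Omega(h)-\kappa\|h\|^2+\frac{\Phi_n(\tilde w_n)}{\lambda_n^2}+O(\varepsilon)+o(1).\qquad\text{--- (7.3)}$$

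Since $\kappa<\kappa_{\rm shift}$, we have $\Omega(h)-\kappa\|h\|^2\ge0$.

To estimate the remaining term, let $\mathcal U$ consist of the relatively open sets $U$ with this property: for all large $n$, $\Phi_n(w)\ge0$ whenever $w$ vanishes off $U$, $|w|\le1$ and $\varphi_nw\ge0$. Put $\Gamma'=X_0\cup(\Gamma\setminus X)$. Since $X$ is a union of components, a connected packet $\Pi\subset\Gamma'$ falls into one of two cases.

- If $\Pi\subset X_0$, then $\varphi_n=\varphi$ near $\Pi$. Since $\kappa<\kappa(\Pi)$, (6.1) shows that $\Pi$ lies in a member of $\mathcal U$.
- If $\Pi\subset\Gamma\setminus X$, then $\Pi$ consists of smooth points and has no cycle. Since $\kappa<\kappa(\Pi)\le\kappa^\circ(\Pi)$, Lemma 6.1 gives the same conclusion.

We apply Lemma 7.2 to $\tilde\mu$, and put $W=\bigcup W_j$. No two of the $W_j$ meet a common characteristic. Hence, for large $n$,

$$\Phi_n(\tilde w_n\mathbf 1_W)=\sum_j\Phi_n(\tilde w_n\mathbf 1_{W_j})\ge0 .$$

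The set $G\setminus W$ is closed, so

$$\limsup_n\lambda_n^{-2}\int_{G\setminus W}\varphi_n\tilde w_n\le\tilde\mu(G\setminus W)<3\varepsilon .$$

By Lemma 2.1, whose constant does not depend on $h$, we obtain for large $n$

$$|Q_0(\tilde w_n)-Q_0(\tilde w_n\mathbf 1_W)|\le C[\tilde w_n][\tilde w_n\mathbf 1_{G\setminus W}]\le C\sqrt\varepsilon\,\lambda_n^2 .$$

Therefore $\liminf\Phi_n(\tilde w_n)/\lambda_n^2\ge-C\sqrt\varepsilon$. We insert this in (7.3) and let $\varepsilon\to0$. This proves (7.1), and hence $\kappa_*\ge\kappa$. The proof of Theorem 5.1 is complete. ///

## 8. Two examples.

Both examples use the following construction. Choose smooth symmetric kernels $b_1,b_2$, and let $\mathbf b$ be the symmetric operator with $Q_0(w)=\frac12\langle w,\mathbf bw\rangle$. Choose a smooth function $\varphi_0$, and put

$$\varphi=\varphi_0+R\varphi_0^3,\qquad u=\mathbf 1_{\{\varphi_0<0\}},$$

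where $R>0$ will be large. Consider the scalar problem

$$\begin{aligned}y(s,t)&=\int_0^sb_1((s,t),(\sigma,t))v(\sigma,t)\,d\sigma+\int_0^tb_2((s,t),(s,\tau))v(s,\tau)\,d\tau,\\ J(v)&=\int_G(y+\varphi-\mathbf bu)\,v\,dx .\end{aligned}\qquad\text{--- (8.1)}$$

In both examples $\mathbf bu$ is smooth, so all the data are smooth. At the control $u$, the co-state is $\psi=u$, the switching function is $\varphi$, and $\Delta J=N+Q_0$ exactly. Also $L_c(\omega)=N_c(\omega)+\frac12\iint b\,\omega\omega$, where $b$ is the kernel on $c$.

In both examples $|\varphi_s|=|\varphi_t|=1$ on $\Gamma$. On each characteristic where $b\not\equiv0$, the zeros of $\varphi_0$ are uniformly separated, and $|\varphi_0|$ dominates a fixed multiple of the distance to them. (In the second example, distances are taken modulo $1$.)

Suppose that $\mathrm{Id}+(b(p,q))_{p,q\in\Gamma\cap c}\ge k\,\mathrm{Id}$ on all these characteristics, where $k\le1$. Then

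$$\liminf_{R\to\infty}\kappa_{\rm line}\ge k .\qquad\text{--- (8.2)}$$

To see this, let $r_p$ be the integral of $\omega$ over the $\delta$-neighborhood of the zero $p$. The total mass of $|\omega|$ is $O(N_c^{1/2})$. Its mass outside these neighborhoods is bounded, and is at most $CN_c/(R\delta^3)$. Hence

$$L_c=N_c+\tfrac12\sum b(p,q)r_pr_q+O\big(\delta+(R\delta^3)^{-1/2}\big)N_c .$$

As in (6.2), $N_c\ge\frac12(1-C\delta)\sum r_p^2$. Letting $R\to\infty$ and then $\delta\to0$ proves (8.2).

<u>Theorem 8.1.</u> There is a problem with smooth data and a regular bang-bang extremal, switching on two line segments, for which $\kappa_{\rm line}>0$ and $\kappa_{\rm shift}>0$, but which is not a local minimizer. The exponent $3/2$ in Corollary 4.2 cannot be increased.

<u>Proof:</u> After a translation, we take $G=[-2,2]\times[0,1]$. Let $\varphi_0$ be smooth, equal to $|s|-1-t$ for $|s|\ge\frac12$, and negative for $|s|\le\frac12$. Then $\Gamma$ consists of the segments $s=\pm(1+t)$.

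Let $\zeta_1$ be smooth, equal to $0$ for $s\le0$ and to $1$ for $s\ge1$, and put $\zeta_2(s)=\zeta_1(-s)$. Let $\chi$ be smooth and supported in $(1,2)$, with $0\le\chi\le1$ and $\chi(\frac32)=1$. Define

$$b_1=-2\zeta_1(s)\zeta_2(\sigma)-2\zeta_2(s)\zeta_1(\sigma)+\tfrac{13}4\zeta_2(s)\zeta_2(\sigma),\qquad b_2=\chi(s)-\tfrac12\chi(-s).$$

Direct integration shows that $\mathbf bu$ is smooth.

On every row, the matrix in (8.2) has the positive definite form $(h_1-2h_2)^2+\frac14h_2^2$, where the index $1$ refers to the right segment. On columns, $1+b_2\ge\frac12$. Thus $\kappa_{\rm line}>0$ for large $R$. Moreover,

$$2\Omega(h)=\int_0^1\Big\{(h_1-2h_2)^2+\tfrac14h_2^2+\chi(1+t)\big(h_1^2-\tfrac12h_2^2\big)\Big\}\,dt .$$

The integrand is positive definite for $\chi=0$. For $\chi=1$ it equals $2h_1^2-4h_1h_2+\frac{15}4h_2^2$, which is also positive definite. By convexity in $\chi$, we get $\kappa_{\rm shift}>0$.

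Now take $p_1=(\frac32,\frac12)$ and $p_2=(-\frac32,\frac12)$, so that $\ell_{p_1}=\sigma-\tau$ and $\ell_{p_2}=-\sigma-\tau$. Define shapes that vanish for $|\tau|\ge1$, and for $|\tau|<1$ are given by

$$e_{p_1}(\sigma,\tau)=\mathbf 1_{\{\sigma<-\tau\}}-\mathbf 1_{\{\sigma<\tau\}},\qquad e_{p_2}(-\sigma,\tau)=\mathbf 1_{\{\sigma<0\}}-\mathbf 1_{\{\sigma<\tau\}} .$$

Their row marginals on $(-1,1)$ are $-2\tau$ and $-\tau$. The column marginal of $e_{p_1}$ is zero, and that of $e_{p_2}$ has modulus $(1-|\sigma|)_+$. Therefore

$$N_\Pi(e)=\tfrac53,\qquad Q_\Pi(e)=\tfrac12\big(-8+\tfrac{13}4\big)\tfrac23-\tfrac14\cdot\tfrac23=-\tfrac74 .$$

Thus (5.2) fails. The corresponding variations have $\|w_\delta\|_1=3\delta^2$ and $\Delta J(w_\delta)=-\delta^3/12+o(\delta^3)$. ///

The first needle folds the switching curve into a zigzag whose column integrals vanish. It acts on the rows while avoiding the positive column term, which no small displacement with small slope can do. The example is already of Goursat-Darboux type: $y$ is a linear combination, with variable coefficients, of first derivatives of the solutions of $z_{1,st}=\zeta_1v$, $z_{2,st}=\zeta_2v$, $z_{3,st}=v$ with zero boundary data.

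In the second example the broken characteristics are infinite. Let $G=[0,1]^2$, let $\alpha\in(0,1)$ be irrational, and let $\beta>0$. Put

$$\varphi_0=\frac{\sin\pi(t-s)\,\sin\pi(t-s-\alpha)}{\pi\sin\pi\alpha}.$$

With $a=s+t$ and $a'=\sigma+\tau$, let both $b_1$ and $b_2$ be given by

$$b((s,t),(\sigma,\tau))=-\beta\Big\{1+\frac{\cos2\pi a+\cos2\pi a'}2\Big(1-\frac{\sin^2\pi(a-a')}{\sin^2\pi\alpha}\Big)\Big\}.$$

Since $u$ is a periodic function of $t-s$, the function $\mathbf bu$ is smooth. Let $\rho(\alpha)$ be the top of the spectrum of the almost Mathieu operator

$$(\mathcal H_\vartheta\xi)_j=\xi_{j+1}+\xi_{j-1}+2\cos2\pi(\vartheta+j\alpha)\,\xi_j$$

on $\ell^2(\mathbb Z)$. It does not depend on $\vartheta$, because the rotation by $\alpha$ is minimal. Its graph is the upper edge of Hofstadter's butterfly [H].

<u>Theorem 8.2.</u> For these data and sufficiently large $R$, problem (8.1) has

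$$\kappa_*=1-\beta(2+\rho(\alpha)).$$

In particular, $u$ is a strict local minimizer if $\beta<1/(2+\rho(\alpha))$, and is not a local minimizer if $\beta>1/(2+\rho(\alpha))$.

<u>Proof:</u> On the torus, every characteristic meets $\Gamma$ twice. The components are two-sided infinite paths, along which $s+t$ advances by $\alpha$ at each step. Passing to the square duplicates only the boundary points, which lie in finitely many components. Hence (B1) and (B2) hold.

At adjacent points of a path, $b=-\beta$. On the diagonal, $b(p,p)=-\beta(1+\cos2\pi(s+t))\le0$. The matrices $\mathcal M(\Pi)$ are therefore direct sums of finite sections of the operators $\mathrm{Id}-\beta(2+\mathcal H_\vartheta)$. The formula $\Delta J=N+Q_0$ is periodic, so packets on the boundary become interior packets after a translation of the square. Theorem 5.2(c) gives

$$\kappa_{\rm joint}=1-\beta(2+\rho(\alpha)).$$

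The step $T$ along a path preserves $m$, and

$$2\Omega(h)=\int\big\{h^2-\beta\big((2+2\cos2\pi(s+t))h^2+2h\,(h\circ T)\big)\big\}\,dm .$$

We apply $\mathcal H_\vartheta\le\rho(\alpha)$ to the finite sequences $(h(T^jp))_{0\le j<k}$, integrate in $p$, divide by $k$, and let $k\to\infty$. This gives $\kappa_{\rm shift}\ge\kappa_{\rm joint}$.

Finally, (8.2) holds with the bound $1-3\beta$. Testing $\mathcal H_\vartheta$ on long constant sequences gives $\rho(\alpha)\ge2$. Thus $\kappa_{\rm line}>\kappa_{\rm joint}$ for large $R$, and Theorem 5.1 completes the proof. ///

## References.

[AHMR] J. Agler, J. W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern, Linear Algebra Appl. 107 (1988), 101-149.

[AP] A. V. Arguchintsev, V. P. Poplevko, Variational optimality condition in the problem of control of initial boundary conditions for semilinear hyperbolic systems, Avtomat. i Telemekh. 2008, no. 4, 17-28.

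[ASZ] A. A. Agrachev, G. Stefani, P. Zezza, Strong optimality for a bang-bang trajectory, SIAM J. Control Optim. 41 (2002), 991-1014.

[B] S. A. Belbas, Optimal control of Goursat-Volterra systems, arXiv:0705.4272 (2007).

[CW] C. Christof, G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, SIAM J. Optim. 28 (2018), 2097-2130; numbering as in arXiv:1707.07579.

[CWW] E. Casas, D. Wachsmuth, G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems, SIAM J. Control Optim. 55 (2017), 3066-3090.

[GK] R. Gabasov, F. M. Kirillova, High order necessary conditions for optimality, SIAM J. Control 10 (1972), 127-168.

[GM] Y. Grabovsky, T. Mengesha, Sufficient conditions for strong local minima: the case of $C^1$ extremals, Trans. Amer. Math. Soc. 361 (2009), 1495-1541.

[H] D. R. Hofstadter, Energy levels and wave functions of Bloch electrons in rational and irrational magnetic fields, Phys. Rev. B 14 (1976), 2239-2249.

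[J] F. John, The Dirichlet problem for a hyperbolic equation, Amer. J. Math. 63 (1941), 141-154.

[KM] A. S. Kechris, B. D. Miller, Topics in Orbit Equivalence, Lecture Notes in Math. 1852, Springer, 2004.

[OM] N. P. Osmolovskii, H. Maurer, Applications to Regular and Bang-Bang Control, SIAM, 2012.

[PS] V. I. Plotnikov, V. I. Sumin, Optimization of objects with distributed parameters described by Goursat-Darboux systems, Zh. Vychisl. Mat. i Mat. Fiz. 12 (1972), 61-77.

[S] V. A. Srochko, Optimality conditions of the maximum principle type in Goursat-Darboux systems, Siberian Math. J. 25 (1984), 105-111.

[SU] M. B. Suryanarayana, Necessary conditions for optimization problems with hyperbolic partial differential equations, SIAM J. Control 11 (1973), 130-147.
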